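# Weak Noise Binds One Half of a Following Memory Pattern and Expels the Other in Layered Associative Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

When two memory patterns are activated in succession in a layered associative network of leaky integrate-and-fire neurons, the following pattern can split into two pulse packets. We ask where these packets end up in a deep network. We use the sublattice Fokker-Planck equations and assume weak noise, well-separated activations that evoke single spikes, and inhibition that leaves a deeper hyperpolarization than the reset. First, we construct the propagating packet and show that its wake contains two decay rates, whose difference $g$ is exponentially small for weak noise. Second, we prove that the halves of the following pattern have opposite fates. The half shared with the preceding pattern locks to it at a finite interval of order $1/g$. The other half falls behind without bound, logarithmically in depth. A scaling law gives the delay between the halves through the transition. Finally, without noise neither half locks. For a finite, well-separated sequence drawn from two patterns, the delay of each packet then converges to a fixed unit times the number of pattern switches up to that packet.

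## I. Introduction

Synfire chains explain repeated spike patterns by the stable propagation of pulse packets [1–4]. A spike pattern may involve several packets, so it matters whether the intervals between packets also survive propagation.

Câteau and Fukai found that a packet can extinguish another that follows it closely [3]. Ishibashi, Hamaguchi and Okada studied successive packets that carry different memory patterns [5]. They found that the following pattern splits into a *two-peak state*: the neurons shared with the preceding pattern fire first, and the others fire later. On the basis of numerical solutions, they described both halves as settling at finite intervals behind the preceding packet, so that the delay between them converges. Related studies treat sparse patterns [6] and the dependence of speed on the firing pattern [7]. To our knowledge, the large-depth behavior under successive activation has not been determined.

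In this paper, we determine it for weak noise and well-separated activations, under assumptions (A1)–(A3) below. Exactly one of the two intervals converges. Without noise neither converges, although their difference tends to a constant $\Delta$ that does not depend on the input interval. With weak noise, the two-peak delay $\delta_l$ on layer $l$, in units of the membrane time constant, obeys

$$\tanh(\delta_l/2)=\min\{1,\ l^{\,g}\tanh(\Delta/2)\}+o(1)$$

for $1\ll l\le l_*^3$. Here $g$ is a small exponent whose asymptotics we compute, and $l_*$ is the depth at which the right side saturates. Thus the two-peak state produced by successive activation is a long transient.

The idea that a pulse is driven by the tail of its predecessor, and may lock where that tail changes sign, comes from the theory of excitable media [8–10]. Multiple-spike waves of deterministic integrate-and-fire networks were analyzed in [11]. The linear response and eigenmodes of the Fokker-Planck operator are also established tools [12, 13]. What is new here is a sign change created by spontaneous firing, its opposite effects on the two halves of a memory, and a proof that requires no hypothesis on the existence or stability of the noisy packet.

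Section II defines the network, and §III develops estimates for the Fokker-Planck equation. Section IV contains the results for one pattern (§IV A), two successive patterns (§IV B), and noise-free sequences (§IV C). Section V discusses them.

## II. Layered Associative Network

We use the network of [5]. Its couplings are $J^l_{ij}=N^{-1}\sum_{\mu=1}^p\xi_j^{l+1,\mu}\xi_i^{l,\mu}$, with independent unbiased $\pm1$ patterns, and $N\to\infty$ at fixed $p\ge2$. Time is measured in membrane time constants, and the potential is measured from its noise-free stationary value. A neuron with input $I$ obeys

$$dv=(-v+I(t))\,dt+\sigma\,dW. \tag{1}$$

It fires at the threshold $\theta>0$ and restarts from $-r<0$ after a refractory period $t_r>0$. The synaptic kernel is $a(t)=w\alpha^2te^{-\alpha t}1_{t>0}$, with $w>0$ and $\alpha>2$. Subscripts on the currents $a$, $f$ and $\phi$ denote time shifts, as in $a_x=a(\cdot-x)$.

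The neurons with a common pattern vector $\boldsymbol\xi$ form a sublattice, with firing rate $\nu^l_{\boldsymbol\xi}$. The overlaps and inputs are

$$\boldsymbol m^l=2^{1-p}\sum_{\boldsymbol\xi}\boldsymbol\xi\,\nu^l_{\boldsymbol\xi},\qquad I^{l+1}_{\boldsymbol\xi}=a*(\boldsymbol\xi\cdot\boldsymbol m^l).$$

Let $F[I]=a*\nu$ be the output of a population that is stationary in the remote past and receives $I$. We activate only patterns 1 and 2, so the other overlaps remain zero. As observed in [5], the pairs $\{(++),(--)\}$ and $\{(-+),(+-)\}$ then evolve independently. We call them *channels*. Each of the currents $I_{++}$ and $I_{-+}$ obeys

$$I^{l+1}=G[I^l],\qquad G[I]=F[I]-F[-I]. \tag{2}$$

We activate pattern 2 and then pattern 1, by setting $m^{0,2}(t)=m(t)$ and $m^{0,1}(t)=m(t-T)$. With $f=a*m$,

$$I^1=f+sf_T,\qquad s=+1\text{ for }I_{++},\quad s=-1\text{ for }I_{-+}. \tag{3}$$

The following pattern is carried by $(++)$ in channel $s=+1$ and by $(+-)$ in channel $s=-1$.

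We make three assumptions, all about a single noise-free neuron.

**(A1)** The postsynaptic potential $U(t)=\int_0^te^{-(t-u)}a(u)\,du$ first reaches $\theta$ at a time $d_0$, and $U'(d_0)>0$.

**(A2)** The constants

$$A_+=re^{d_0+t_r}-\int_{d_0+t_r}^\infty e^ua(u)\,du,\qquad A_-=\int_0^\infty e^ua(u)\,du$$

satisfy $0<A_+<A_-$.

**(A3)** The stimulus $m\ge0$ is integrable and has compact support. A resting neuron driven by $f$ reaches threshold exactly once, with positive slope. We take that moment as time zero.

Under the input $\pm a$, the potential eventually behaves as $-A_\pm e^{-t}$. Thus (A2) says that both the reset and the inhibition hyperpolarize, and that the inhibition does so more strongly. It also excludes a second spike in response to $a$. We put

$$\Delta=\log\frac{A_-}{A_+},\qquad \varrho=\frac{A_--A_+}{A_-+A_+}=\tanh\frac\Delta2\in(0,1).$$

For example, take the time constants of [5] ($\alpha=20$ and $t_r=0.1$, in units of 10 ms), with $\theta=r=7.5$ mV and $w=17$ mV. Then $A_+\approx6.1$ mV, $A_-\approx18.8$ mV, and $\Delta$ is about 11 ms.

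## III. Fokker-Planck Method

The distribution of (1) solves

$$\partial_tP=\partial_v[(v-I)P]+\tfrac{\sigma^2}2\partial_v^2P+\nu(t-t_r)\delta(v+r), \tag{4}$$

with $P(\theta)=0$ and $\nu=-\frac{\sigma^2}2\partial_vP(\theta)$. We regard $P$ as the law of the Markov process that includes the refractory clock, and set $v=-r$ in refractory states. The norms for distributions and currents are

$$\|P\|_*=\int(1+v^2)\,d|P|,\qquad \|u\|_n=\|u\|_{L^2[n,n+1]},\qquad \|u\|=\sup_{n\in\mathbb R}\|u\|_n .$$

For integer $n$, we call $[n,n+1]$ cell $n$.

Constants $c,C>0$ do not depend on $\sigma$. We write $\mathcal N$ for a quantity of size at most $Ce^{-c/\sigma^2}$, and $\mathcal M$ for one of size at most $C\sigma^{-C}$. The time $t_*=\lceil\log^2\sigma\rceil$ satisfies

$$\mathcal Me^{-ct_*}\to0,\qquad \mathcal M\mathcal Ne^{Ct_*}=\mathcal N .$$

Let $X$ be the stationary solution of $dX=-X\,dt+dW$, and let $\gamma$ be the Gaussian density of $\sigma X_t$. Put $h_I(t)=\int_{-\infty}^te^{-(t-u)}I(u)\,du$. Between a restart and the next spike,

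$$v_t=h_I(t)+\sigma X_t+e^{-(t-u)}\,[v_u-h_I(u)-\sigma X_u]. \tag{5}$$

For bounded inputs, it follows that for all $u\le t$,

$$|v_t|\le e^{-(t-u)}|v_u|+C+2\sigma\sup_{u'\le t}e^{-(t-u')}|X_{u'}|.$$

The supremum has Gaussian tails, so the propagators of (4) are uniformly bounded in $\|\cdot\|_*$. On a window of length $O(t_*)$, $\sigma|X|$ stays below any fixed positive constant except with probability $\mathcal N$.

A functional $Y$ of the trajectory depends on the input and the noise only through $I\,dt+\sigma\,dW$. By the Cameron-Martin formula, the derivative of its mean in the input direction $u$ is

$$\partial_u\,\mathbb EY=\sigma^{-1}\,\mathbb E\Big[Y\int u\,dW\Big]. \tag{6}$$

Let $Q_n^I$ propagate a distribution across cell $n$. Let $R_n^I$ map a distribution at time $n$ to the mean current generated by the spikes in that cell, with norm $\sup_te^{2(t-n)}|\cdot|$. Refractoriness bounds the number of those spikes. Equation (6), its second-order analogue and the Cauchy-Schwarz inequality give

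$$\text{the first two derivatives of }Q^I_n\text{ and }R^I_n\text{ in }I\in L^2[n,n+1]\text{ have norm }\mathcal M. \tag{7}$$

Refractoriness also gives all outputs $G[I]$ a common Lipschitz constant. Let $C_L$ exceed twice that constant. We call an input *$\eta$-regular* if both of the following hold.

- It is uniformly within $\eta$ of $0$, of $\pm a_x$, or of $\pm a_x\pm a_y$ with $y-x\ge1/\eta$.
- It is $C_L$-Lipschitz during the first $d_0+t_r+1$ time units of each pulse.

We fix a small $\eta_0\le\theta/20$, and *regular* means $\eta_0$-regular. By (A1) and (A2), a noise-free neuron with regular input fires once for each positive pulse, with slope bounded below. Away from these spikes it stays a fixed distance below threshold.

### A. Relaxation

Let $S_t$ be the propagator for zero input and $\bar P$ the stationary distribution. Its non-refractory density is

$$\bar P(v)=\frac{2\nu_0}{\sigma^2}e^{-v^2/\sigma^2}\int_{\max(v,-r)}^\theta e^{u^2/\sigma^2}du,$$

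where $\nu_0$ is the spontaneous rate. Hence $\bar P=\gamma+\mathcal N$ and $\bar P'=\gamma'+\mathcal N$. When necessary we restrict $\gamma'$ to $|v|<\theta$, at a cost $\mathcal N$.

**Lemma 1.** *Let $\sigma$ be small and let $P$ be a signed distribution of mass zero.*

*(a) Propagation for a time $t$ under a regular input multiplies $\|P\|_*$ by at most $\mathcal Me^{-0.9t}$.*

*(b) There are a real $\lambda=1+\mathcal N$, a zero-mass distribution $q=-\gamma'+\mathcal N$, and a functional $\psi$ of norm $\mathcal M$ such that $S_tq=e^{-\lambda t}q$ and*

$$S_tP=e^{-\lambda t}\psi(P)q+\mathcal Me^{-1.9t}\|P\|_*,\qquad S_t(-\bar P')=e^{-\lambda t}q+\mathcal Ne^{-1.9t}. \tag{8}$$

*Proof.* Put $K=40\log(1/\sigma)$, and consider a stretch $[0,K]$ on which $|I|\le2\eta_0$. Suppose $\sigma|X|\le\eta_0$ there. By (5), the neuron fires at most once from any initial state, and only before time 1. At time $1+t_r$ it is non-refractory with $v\le0.6\theta$, and afterwards it is an Ornstein-Uhlenbeck process. Expanding the Gaussian transition density shows that its law at time $K$ is

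$$\gamma(\cdot-h)-e^{-K}\psi_0\,\gamma'(\cdot-h)+O\big(\sigma^{-2}e^{-2K}(1+v_0^2)\big). \tag{9}$$

Here $h$ depends only on $I$. The function $\psi_0=e^{1+t_r}\mathbb Ev_{1+t_r}$ of the initial state is $O(1+|v_0|)$.

On zero-mass distributions the first term of (9) cancels. The propagator therefore has norm at most $C\sigma^{-1}e^{-K}\le e^{-0.9K}$. If time is divided into stretches of length $K$, at most four of them violate $|I|\le2\eta_0$. This proves (a).

For $I=0$, we have $\psi_0(v)=v+\mathcal N$ on $|v|\le\theta/2$. Thus, on zero-mass distributions, $e^KS_K=\Pi+O(\sigma^{38})$, where $\Pi$ is a rank-one projection of norm $O(\sigma^{-1})$. On the circles of radius $\sigma^{36}$ about 0 and 1, the resolvent of $\Pi$ is $O(\sigma^{-37})$. A Neumann series gives the same bound for $e^KS_K$.

Consequently $e^KS_K$ has one simple real eigenvalue near 1, with spectral projection of norm $\mathcal M$. The remaining part of its $n$th power has norm at most $\mathcal M\sigma^{36n}$. Since $S_t$ commutes with $S_K$, it acts on the eigenspace as $e^{-\lambda t}$. This gives the first formula in (8).

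Let $q$ be the projection of $-\bar P'$ on this eigenspace. The relation $S_K\gamma'=e^{-K}\gamma'+\mathcal N$ and the resolvent bound give $\lambda=1+\mathcal N$ and $q=-\bar P'+\mathcal N$. The second formula follows. ∎

Part (a) justifies starting the population in the remote past. In applying (6), we start at a finite time and pass to the limit.

**Lemma 2.** *The firing rate produced by the initial distribution $q$ is $je^{-\lambda t}$, where*

$$j\sim\frac{2\theta^2}{\sqrt\pi\,\sigma^3}\,e^{-\theta^2/\sigma^2}\qquad(\sigma\to0).$$

*Proof.* The time dependence follows from $S_tq=e^{-\lambda t}q$. Let $\mathcal L=\frac{\sigma^2}2\partial_v^2-v\partial_v$. For smooth $H$ of at most quadratic growth, Itô's formula gives

$$j\,[H(\theta)-e^{\lambda t_r}H(-r)]=\int(\mathcal L+\lambda)H\,dq,$$

where the integral is over non-refractory states. Take

$$H(v)=\int_0^\infty(e^{kv}-1-kv)\,e^{-\sigma^2k^2/4}\,k^{-1-\lambda}\,dk .$$

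Integration by parts in $k$ shows that $(\mathcal L+\lambda-2)H''=0$. Hence $(\mathcal L+\lambda)H$ is affine, and it equals $\frac{\sigma^2}2[H''(0)+H'''(0)v]$. Since $H''(0)\sim\sqrt\pi/\sigma$ and $H'''(0)\sim2/\sigma^2$, its integral against $q$ tends to 1. Finally, $H(-r)=O(1/\sigma)$, and Laplace's method at $k=2\theta/\sigma^2$ gives $H(\theta)\sim\sqrt\pi\,\sigma^3e^{\theta^2/\sigma^2}/(2\theta^2)$. ∎

### B. Response to a change of input

Let $F_0[I]=\sum_ka_{t_k}$ be the noise-free output for a regular input. Adding $h$ to $h_I$ shifts $t_k$ to first order by a linear functional $D_k[h]$. By (5), $D_k[h]=-h(t_k)/\dot v(t_k-)$, except that a second spike has two further terms. These are $O(e^{-(y-x)})$ times $h(t_1)$ and $h(t_1+t_r)$. Define

$$\Gamma^0u=-\sum_kD_k[h_u]\,a'_{t_k}.$$

Let $\Gamma$ be the derivative of $F$ at $I$. Let $\Gamma_{nm}$ be its block from input cell $m$ to output cell $n$, which vanishes for $m>n$.

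**Lemma 3.** *(a) As $\sigma\to0$, uniformly over regular inputs,*

$$\sup_t|F[I]-F_0[I]|\to0,\qquad \sup_n\sum_m\|\Gamma_{nm}-\Gamma^0_{nm}\|\to0 .$$

*(b) If $|I|\le\eta_0$, then $\|\Gamma_{nm}\|\le\mathcal Ne^{-0.8(n-m)}$.*

*Proof.* Equation (7) and Lemma 1(a) give

$$\|\Gamma_{nm}\|\le\mathcal Me^{-0.9(n-m)}, \tag{10}$$

and $\Gamma^0$ obeys the same bound.

The $4t_*$ time units before any given cell contain a stretch of length $t_*$ on which $|I|\le2\eta_0$. Outside an event of probability $\mathcal N$, this stretch erases the earlier state to within $\sigma^2$. By (5), the neuron then behaves as a noise-free neuron with $h_I$ replaced by $h_I+\sigma X+O(\sigma^2)$. In particular, an extra or missing spike in a given cell has probability $\mathcal N$.

The threshold crossings are transversal, $h_I'$ is Lipschitz near them, and the local $\frac14$-Hölder norm of $X$ has all moments. The spike times are therefore

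$$t_k+\sigma D_k[X]+O(\sigma^{5/4}),$$

with the error bounded in every moment. Also, $\|a_\delta-a+\delta a'\|_{L^2}\le C|\delta|^{3/2}$. Thus the random output $Y$ of one neuron satisfies

$$Y=F_0[I]-\sigma\sum_kD_k[X]\,a'_{t_k}+O(\sigma^{5/4})$$

in mean square on each cell. Since outputs are uniformly Lipschitz, this proves the first limit.

Insert the expansion into (6) and use $\mathbb E[X_t\int u\,dW]=h_u(t)$. This gives $\|\Gamma_{nm}-\Gamma^0_{nm}\|\le C\sigma^{1/4}$. Together with (10), the sum over $m$ is $O(\sigma^{1/4}\log(1/\sigma))$.

If $|I|\le\eta_0$, then $\mathbb EY(t)^2=\mathcal N$, so (6) gives $\|\Gamma_{nm}\|=\mathcal N$. A weighted geometric mean with (10) proves (b). ∎

For a regular input near $a_x+sa_y$, we define the *packet times* $x[I]$ and $y[I]$ as the solutions near $x$ and $y$ of

$$h_I(x[I]+d_0)=\theta,\qquad s\,h_I(y[I]+d_0)=\theta .$$

Put $\ell_x(u)=h_u(x+d_0)/U'(d_0)$, so that $\ell_x(a'_x)=1$.

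Fix $\varepsilon>0$ and take $\eta$ and $\sigma$ small enough. If $I$ and $I+u$ are $\eta$-regular about the same $a_x+sa_y$, then

$$G[I+u]-G[I]=\ell_x(u)\,a'_{x+d_0}+\ell_y(u)\,a'_{y+d_0}+O(\varepsilon\|u\|), \tag{11}$$

$$x[I+u]-x[I]=-\ell_x(u)+O(\varepsilon\|u\|),\qquad y[I+u]-y[I]=-s\,\ell_y(u)+O(\varepsilon\|u\|). \tag{12}$$

Equation (11) follows by integrating Lemma 3(a) along the segment. Equation (12) follows from the mean value theorem and the $\frac12$-Hölder continuity of $h_u$. For a single pulse, the terms in $y$ are omitted.

## IV. Results

### A. Activation of a single memory pattern

We first need the state that a packet leaves behind.

**Theorem 1.** *Assume (A1) and (A2). For small $\sigma>0$ there is a packet $\phi$ with $G[\phi]=\phi_d$, which attracts nearby $C_L$-Lipschitz inputs up to translation. As $\sigma\to0$, $\phi\to a$ uniformly, $\|\phi'-a'\|\to0$, and $d\to d_0$.*

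*Let $P^\pm_t$ be the distribution under the input $\pm\phi$. There is a rate $\lambda_*=\lambda-g$, with*

$$g\sim\frac{4\theta^2A_-e^{-d_0}}{\sqrt\pi\,\sigma^3}\,e^{-\theta^2/\sigma^2}, \tag{13}$$

*such that, for integers $n\ge0$,*

$$P^\pm_n-\bar P=\big(-Ae^{-\lambda n}\pm Be^{-\lambda_*n}\big)q+\mathcal Ne^{-\lambda_*n}+\mathcal Me^{-1.3n}, \tag{14}$$

$$\|\phi\|_n\le(Ce^{-0.1n}+\mathcal N)\,e^{-\lambda_*n}. \tag{15}$$

*Here $A\to(A_-+A_+)/2$ and $B\to(A_--A_+)/2$. Ahead of the packet, for a constant integer $n_0$,*

$$\|\phi\|_t+\|P_t^\pm-\bar P\|_*\le\mathcal Ne^{4t}\qquad(t\le-n_0). \tag{16}$$

*Proof.* **Existence.** Consider the $C_L$-Lipschitz functions with $|I-a|\le\eta$ and $x[I]=0$. They form a complete metric space under $\|\cdot\|$. Map $I$ to the translate of $G[I]$ with packet time zero.

The noise-free image of every such $I$ is $a$, so by Lemma 3(a) the space is mapped into itself. For the difference $u$ of two members, (12) gives $\ell_0(u)=O(\varepsilon\|u\|)$. Equations (11) and (12) then show that the map is a contraction. Let $\phi$ be its fixed point.

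By the proof of Lemma 3, $\phi=\mathbb E\,a_{t_1-d}+\mathcal N$ and $\phi'=\mathbb E\,a'_{t_1-d}+\mathcal N$. Here the evoked spike time $t_1$ is bounded and tends to $d_0$ in probability. This gives the three limits, and also

$$|\phi(t)|\le Ce^{-2t}+\mathcal N\qquad(t\ge0). \tag{17}$$

**Rough decay.** Choose $n_0>d_0+3$. For $n\le-n_0+1$, the value of $\phi=G[\phi](\cdot+d)$ on cell $n$ depends only on the input before time zero. There Lemma 3(b) applies.

For larger $n$, delete the input before a fixed time after which $|\phi|\le\eta_0$. By Lemma 1(a), this changes the output by $\mathcal Me^{-0.9n}$. Since $G[0]=0$,

$$\|\phi\|_n\le\mathcal Me^{-0.9n}1_{n>1-n_0}+\mathcal N\sum_{m\le n+n_0}e^{-0.8(n-m)}\|\phi\|_m .$$

The last term is a positive operator of norm $\mathcal N$, both on bounded sequences and on sequences bounded by a multiple of $\min(e^{4n},e^{-0.7n})$. Iteration gives $\|\phi\|_n\le\mathcal M\min(e^{4n},e^{-0.7n})$, with $\mathcal N$ in place of $\mathcal M$ for $n\le1-n_0$.

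By (7) and Lemma 1(a),

$$\|P_n^\pm-\bar P\|_*\le\mathcal M\sum_{m<n}e^{-0.9(n-m)}\|\phi\|_m .$$

This proves (16), and also $\|P^\pm_n-\bar P\|_*\le\mathcal Me^{-0.7n}$.

**Linearization.** The linearization of (4) at $\bar P$ has source $-I\bar P'$. By (7) and the rough bounds, the error in cell $m\ge0$ is a zero-mass distribution of norm $\mathcal Me^{-1.4m}$.

Propagate these errors and $P_0^\pm-\bar P$ using (8). Their $q$-components form a convergent series after multiplication by $e^{\lambda m}$. We obtain constants $b_\pm=\mathcal M$ with

$$P^\pm_n-\bar P=b_\pm e^{-\lambda n}q\pm\int_0^n\phi(u)\,S_{n-u}(-\bar P')\,du+\mathcal Me^{-1.4n}. \tag{18}$$

Let $k(t)$ be the output generated from the initial distribution $-\bar P'$. By (8) and Lemma 2,

$$k(t)=\kappa e^{-\lambda t}+k_1(t),\qquad \kappa=j\int e^{\lambda u}a(u)\,du\sim jA_-,\qquad |k_1(t)|\le\mathcal Ne^{-1.9t}.$$

Linearize the outputs $R_n^{\pm\phi}$ in the same way, sum over cells, and use $G[\phi]=\phi_d$. For $t\ge0$,

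$$\phi(t-d)=(b_+-b_-)\kappa e^{-\lambda t}+2\int_0^tk(t-u)\phi(u)\,du+\mathcal Me^{-1.4t}. \tag{19}$$

**The second rate.** Let a hat denote the Laplace transform on $(0,\infty)$. Absorb the contribution of $0<t<d$ on the left of (19) into an error $E(t)=\mathcal Me^{-1.4t}$. Then

$$\hat\phi(z)=\frac{(b_+-b_-)\kappa+(z+\lambda)\hat E(z)}{(z+\lambda)\big(e^{-zd}-2\hat k_1(z)\big)-2\kappa}. \tag{20}$$

In the strip $-1.3\le\operatorname{Re}z\le0$, we have $|e^{-zd}|\ge1$ and $\hat k_1=\mathcal N$. All zeros of the denominator in the strip therefore lie within $4\kappa$ of $-\lambda$. By Rouché's theorem there is exactly one, and it is simple and real.

Write this zero as $-\lambda_*=-\lambda+g$. Then $g\sim2\kappa e^{-d_0}$, which is (13). The residue of (20) has the form $gB$ with $B=\mathcal M$.

The function $\hat\phi(z)-gB/(z+\lambda_*)$ is analytic for $\operatorname{Re}z\ge-1.3$ and uniformly square integrable on vertical lines. Its $L^2$ norm on the boundary line is $\mathcal M$. The Paley-Wiener theorem gives

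$$\big\|\phi-gBe^{-\lambda_*t}\big\|_n\le\mathcal Me^{-1.3n}\qquad(n\ge0).$$

This proves (15) for $n\ge t_*$, and (17) proves it for $n\le t_*$. It also gives

$$\int_0^ne^{-\lambda(n-u)}\phi(u)\,du=Be^{-\lambda_*n}+\hat\phi(-\lambda)e^{-\lambda n}+\mathcal Me^{-1.3n},$$

where $\hat\phi$ is the continuation (20). From (20), $\hat\phi(-\lambda)=-(b_+-b_-)/2$. Substitution into (18) proves (14), with the same constant $A=-(b_++b_-)/2$ for both signs.

**The amplitudes.** Between a fixed time after the pulse and $t_*$, no spike occurs except with probability $\mathcal N$. Outside that event, (5) and (17) give

$$v_t=\sigma X_t-e^{-t}\,\Xi_t^\pm . \tag{21}$$

The variable $\Xi^\pm_t$ is bounded, and it tends to $A_\pm$ in probability as $\sigma\to0$ and $t\to\infty$ with $t\le t_*$. Compare the means of $v$ given by (14) and (21) at $t_*$. Since $\lambda$, $\lambda_*$ and $\int v\,dq$ all equal $1+\mathcal N$, we obtain $-A\pm B=-A_\pm+o(1)$. ∎

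The slower term in (14) has opposite signs in the two populations. Hence the neurons that fired are eventually depolarized, whereas the inhibited neurons stay hyperpolarized.

### B. Successive activation of two memory patterns

In channel $s$, let $L_l^s=y[I^l]-x[I^l]$ be the interval between the two packets. The two-peak delay of the following pattern is

$$\delta_l=y[I^l_{-+}]-y[I^l_{++}].$$

Put $l_*=\varrho^{-1/g}$.

**Theorem 2.** *Assume (A1)–(A3). There are $T_0$ and $\sigma_0>0$ such that, for $T\ge T_0$ and $0<\sigma\le\sigma_0$, both packets propagate through all layers in both channels. That is, each $I^l$ with $l\ge2$ is regular about some $a_x+sa_y$. Moreover:*

*(i) The $(++)$ half is bound: $L^+_l$ converges to a finite limit. For each fixed $T\ge T_0$,*

$$L^+_\infty\sim g^{-1}\log(1/\varrho)\qquad(\sigma\to0).$$

*(ii) The $(+-)$ half is expelled: $L_l^-=\lambda_*^{-1}\log l+O(1)$ as $l\to\infty$.*

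*(iii) Fix $T\ge T_0$, and let $\sigma\to0$ and $l\to\infty$ in any manner with $l\le l_*^3$. Then*

$$\tanh(\delta_l/2)=\min\{1,\varrho\,l^{\,g}\}+o(1).$$

We first compute the interaction over one layer and then iterate it.

#### 1. Interaction over one layer

Write $\mathcal G[I]=G[I](\cdot+d)$ and $\omega(t)=e^{-\lambda_*t}$. Define

$$\Phi_s(L)=c_0\,(e^{-gL}-s\varrho)\,\omega(L),\qquad c_0=\frac{(A_-+A_+)e^{-d_0}}{2U'(d_0)}.$$

**Lemma 4.** *As $\sigma\to0$ and $L\to\infty$, at arbitrary relative rates,*

$$\big\|\mathcal G[\phi+s\phi_L]-\phi-s\phi_L+s\Phi_s(L)\,a'_L\big\|=o(\omega(L)).$$

*Proof.* For $\zeta=\pm1$, put $I_1=\zeta\phi$ and $I_2=\zeta s\phi_L$. Define

$$E_\zeta=F[I_1+I_2]-F[I_1]-F[I_2]+F[0].$$

Then $G[\phi+s\phi_L]-G[\phi]-G[s\phi_L]=E_+-E_-$. Superscripts $12,1,2,0$ will refer to the four inputs. We divide the spikes at the time $n_L=\lfloor L\rfloor-n_0-1$.

*Spikes before $n_L$.* The distribution $V_n=P^{12}_n-P^1_n-P^2_n+\bar P$ tends to zero in the remote past. It obeys

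$$\begin{aligned}V_{n+1}={}&Q_n^{12}V_n+(Q_n^{12}-Q_n^1)(P^1_n-\bar P)+(Q_n^{12}-Q_n^2)(P_n^2-\bar P)\\&+(Q_n^{12}-Q_n^1-Q_n^2+Q_n^0)\bar P .\end{aligned}$$

By (7) and (14)–(16), each source term with $n<n_L$ is at most

$$\mathcal N\omega(n)e^{-4(L-n)}\le\mathcal N\omega(L)e^{-2(L-n)}.$$

Since propagators are bounded, $V_n$ obeys the latter bound for $n\le n_L$. The same identity with $R$ in place of $Q$ gives the contribution of cell $n$ to $E_\zeta$. These contributions sum to $\mathcal N\omega(L)$.

*Spikes after $n_L$.* By Lemma 3(a) and (15), switching $I_1$ off after $n_L$ changes $E_\zeta$ by $o(\omega(L))$. For each state at time $n_L$, let $H$ be the mean subsequent output under $I_2$, minus that under zero input. This is a bounded function of the state, with values in the space of currents. The bound on $V_{n_L}$ yields

$$E_\zeta=\int H\,d(P^\zeta_{n_L}-\bar P)+o(\omega(L)). \tag{22}$$

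Fix a small $\eta$. For $|v|\le\eta$, compare a neuron started at $v$ with one started at 0 that receives the additional current $ve^{-(t-n_L)}$ on cell $n_L$. They agree from time $n_L+1$ onward unless one of them fires in that cell, which has probability $\mathcal N$. Thus $H=\tilde H+\mathcal N$ on $[-\eta,\eta]$, where $\tilde H$ is computed from the second neuron.

The proof of Lemma 3(a) applies to this neuron, with $X$ started from zero. It shows that $\tilde H'-H_*$ tends to zero uniformly as $\eta,\sigma\to0$, where

$$H_*=1_{\zeta=s}\,\frac{e^{-(L+d_0-n_L)}}{U'(d_0)}\,a'_{L+d_0}.$$

If $n_L\ge t_*$, insert (14) into (22) and use $\int H\,dq=\int\tilde H'\gamma\,dv+\mathcal N$. If $n_L\le t_*$, the integral in (22) equals

$$\mathbb E\big[\tilde H(v_{n_L})-\tilde H(\sigma X_{n_L})\big]+\mathcal N,$$

with the expectation restricted to the event that (21) holds and both arguments lie in $[-\eta,\eta]$. Equation (21) then evaluates it. Since $\eta$ is arbitrary, both cases give

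$$E_\zeta=\big(-Ae^{-\lambda n_L}+\zeta Be^{-\lambda_*n_L}\big)H_*+o(\omega(L)).$$

As $L-n_L$ is bounded, $E_s=-\Phi_s(L)a'_{L+d_0}+o(\omega(L))$ and $E_{-s}=o(\omega(L))$. Finally, $d\to d_0$. ∎

#### 2. Propagation through many layers

*Proof of Theorem 2.* **Reduction to the interval.** In either channel, write

$$I^l(\cdot+(l-2)d)=\phi_{x_l}+s\phi_{y_l}+\rho^l,\qquad \Lambda_l=y_l-x_l .$$

Here $x_2=0$, $y_2=T$, and

$$x_{l+1}=x_l-\ell_{x_l}(\rho^l),\qquad y_{l+1}=y_l+\Phi_s(\Lambda_l)-s\,\ell_{y_l}(\rho^l). \tag{23}$$

By (A3), the proofs of Lemma 1(a) and of the first limit in Lemma 3(a) also apply to the input (3). Hence $\|\rho^2\|$ is as small as we wish, uniformly for $T\ge T_0$ and $\sigma\le\sigma_0$.

Fix a small $\varepsilon>0$. Theorem 1 gives $\|\phi_\delta-\phi+\delta a'\|=o(|\delta|)$ as $\delta,\sigma\to0$. Combining this with (11) and Lemma 4, we find

$$\|\rho^{l+1}\|\le\varepsilon\big(\|\rho^l\|+\omega(\Lambda_l)\big), \tag{24}$$

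provided that $\sigma$, $\|\rho^l\|$ and $1/\Lambda_l$ are small enough in terms of $\varepsilon$. The functions are uniformly Lipschitz, so smallness in $\|\cdot\|$ gives the uniform smallness needed in (11).

As long as $\Lambda_l\ge T_0-1$, each step changes $\Lambda_l$ by less than $1/2$. Induction in (24) then gives

$$\|\rho^l\|\le4\varepsilon\,\omega(\Lambda_l)+2^{2-l}\|\rho^2\|,$$

$$\Lambda_{l+1}-\Lambda_l=c_0\big(e^{-g\Lambda_l}-s\varrho+O(\varepsilon)\big)\omega(\Lambda_l)+O(2^{-l}\|\rho^2\|).$$

For small $\sigma_0$, the first term is positive on $[T_0-1,T_0]$, and the second sums to less than $1/2$ in absolute value. Thus $\Lambda_l\ge T_0-1$ for all $l$, and both packets persist.

By (12), (15) and (16), $x_l$ and $y_l$ differ from the packet times in this moving frame by a bounded amount. The difference tends to zero when $\Lambda_l\to\infty$ and $\|\rho^l\|\to0$.

Put $Z_l=e^{\lambda_*\Lambda_l}$. Then

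$$Z_{l+1}-Z_l=c_0\big(Z_l^{-g/\lambda_*}-s\varrho\big)+O(\varepsilon)+O(2^{-l}Z_l). \tag{25}$$

It follows that $Z_l\le C_Tl$, so the last term tends to zero uniformly in $\sigma$.

For $s=-1$, the increments are eventually bounded above and below by positive constants. This proves (ii). For $s=+1$, they are eventually negative whenever $Z_l^{-g/\lambda_*}\le\varrho/2$. Hence $L_l^+$ is bounded.

For either sign and $l$ beyond a constant depending on $T$, the increments exceed a positive constant while $Z_l\le l_*^{0.9}$. Therefore

$$c_T\min(l,l_*^{0.9})\le Z_l\le C_Tl. \tag{26}$$

In particular, $\Lambda_l\to\infty$ and $\|\rho^l\|\to0$ as $\sigma\to0$ and $l\to\infty$. We may thus restart (24) at a later layer with arbitrarily small $\varepsilon$. In this joint limit,

$$Z_{l+1}-Z_l=c_0\big(Z_l^{-g/\lambda_*}-s\varrho\big)+o(1). \tag{27}$$

For $s=+1$, the sign of (27) forces every limit point of $e^{-g\Lambda_l}$ to be $\varrho+o(1)$ as $\sigma\to0$. This gives the asymptotic formula in (i).

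**Convergence of the bound interval.** Translate each $I^l$ so that its first packet time is zero, and let $u^l$ be the difference of consecutive translates. Put $\beta_l=L^+_{l+1}-L^+_l$. Equation (12) gives

$$\ell_x(u^l)=O(\varepsilon\|u^l\|),\qquad \ell_y(u^l)=-\beta_l+O(\varepsilon\|u^l\|).$$

By (11), the images of the two translates under $G$ differ by $-\beta_la'_{y+d_0}+O(\varepsilon\|u^l\|)$. Their first packet times differ by $O(\varepsilon\|u^l\|)$, so realigning them costs only that amount. Hence

$$|\beta_{l+1}-\beta_l|\le C\varepsilon\|u^l\|,\qquad \|u^{l+1}\|\le C|\beta_l|+C\varepsilon\|u^l\| .$$

Suppose that $\|u^l\|\le4C|\beta_l|$ for some $l$. For small $\varepsilon$, this inequality persists, and $|\beta_{l+1}-\beta_l|\le|\beta_l|/2$ from then on. So $L_l^+$ is eventually monotone, and it converges because it is bounded.

Otherwise, $\|u^{l+1}\|\le(\frac14+C\varepsilon)\|u^l\|$ for all $l$, and $\sum|\beta_l|<\infty$. This completes (i).

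**The scaling law.** Apply (27) on the layers $\sqrt l\le i\le l$. By (26), we always have $Z_i^{-g/\lambda_*}\ge l^{-g}-o(1)$. For any fixed $b>0$, we have $Z_i^{-g/\lambda_*}\le l^{-g}+o(1)$ whenever $Z_i\ge bl$.

For a lower bound on $Z_l$, sum all the increments. For an upper bound, sum from the last layer at which $Z_i<bl$, and then let $b\to0$. This gives

$$Z_l/l=c_0\max\{l^{-g}-s\varrho,\,0\}+o(1).$$

With superscripts for the channels, it follows that

$$\tanh\frac{\lambda_*(\Lambda_l^--\Lambda_l^+)}2=\frac{Z_l^--Z_l^+}{Z_l^-+Z_l^+}=\min\{1,\varrho\,l^{\,g}\}+o(1). \tag{28}$$

It remains to show that the preceding pattern stays unsplit for $l\le l_*^3$. Define

$$N_l=\sup_ne^{-4\max(n-x_l,0)}\|\rho^l\|_n .$$

The estimate in Lemma 3(a) is causal and holds cell by cell. Hence (11) also holds in this weighted norm.

By (16), the terms $\phi_{y_{l+1}}$ and $a'_{y_l}$ have weighted norm $O(e^{-4\Lambda_l})$. So does $\mathcal G[\phi_{x_l}+s\phi_{y_l}]-\mathcal G[\phi_{x_l}]$. To see this, use Lemma 3(a), causality and (16) before $y_l-2n_0$, and boundedness afterwards. The derivation of (24) now gives

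$$N_{l+1}\le C\varepsilon N_l+Ce^{-4\Lambda_l},\qquad |x_{l+1}-x_l|\le CN_l .$$

By (26), the total change of $x_l$ between a layer $l_1$ and $l_*^3$ tends to zero when first $\sigma\to0$ and then $l_1\to\infty$.

At each fixed layer $l_1$, the first packet times of both channels tend to the same noise-free value $(l_1-2)d_0$. Therefore $x_l^--x_l^+=o(1)$ for $l\le l_*^3$. Thus $\delta_l=\Lambda^-_l-\Lambda_l^++o(1)$, and (28) proves (iii). ∎

### C. Successive activation without noise

For $1\ll l$ and $g\log l\ll1$, Theorem 2(iii) gives a plateau $\delta_l\approx\Delta$. Without noise this plateau is permanent, and it is the first of a series of quantized values.

**Theorem 3.** *Assume (A1)–(A3) and $\sigma=0$. Activate a sequence of $n$ memories, each being pattern 1 or pattern 2, with all intervals above a constant $T_0(n)$. Let $n_k$ be the number of pattern switches among the first $k$ activations.*

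*In each channel, every interval between consecutive packets equals $\log l+O(1)$. The $(+-)$ or $(-+)$ half of the $k$th memory fires after its $(++)$ half by a delay that converges to $n_k\Delta$, whatever the input intervals were.*

*Proof.* In one channel, let $t_k^l$ be the firing time of packet $k$ on layer $l$. The next input is $\sum_ks_ka_{t_k^l}$. For $I_{++}$ all the signs $s_k$ are positive. For $I_{-+}$ they change exactly at the pattern switches.

Put $A_{(k)}=A_+$ if $s_k=s_{k-1}$, and $A_{(k)}=A_-$ otherwise. By (5), near its next spike the population that carries packet $k\ge2$ has potential

$$U(t-t^l_k)-\big(A_{(k)}+o(1)\big)e^{-(t-t^l_{k-1})}.$$

Here $o(1)$ tends to zero as the smallest interval grows. With $c_1=e^{-d_0}/U'(d_0)$, we obtain

$$t_k^{l+1}=t_k^l+d_0+(1+o(1))\chi_k,\qquad \chi_k=c_1A_{(k)}e^{-(t_k^l-t_{k-1}^l)},\quad\chi_1=0. \tag{29}$$

For small $b$, the region where $\chi_k\le4^kb$ for all $k$ is invariant. Indeed, if $\chi_k\ge3\cdot4^{k-1}b$, then $\chi_k\ge3\chi_{k-1}$, and (29) decreases $\chi_k$. Otherwise, one step multiplies $\chi_k$ by less than $4/3$. By (A3), the first layer lies in this region when $T_0(n)$ is large.

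Set $z_k^l=e^{t_k^l-ld_0}$. Then $z_1^l=z_1$ is constant and is the same in both channels. Equation (29) becomes

$$z_k^{l+1}-z_k^l=(1+o(1))\,c_1A_{(k)}\,z_{k-1}^l .$$

In the invariant region, the factor $1+o(1)$ lies in $[\frac12,2]$. Induction on $k$ gives $z_k^l\asymp l^{k-1}$, so every interval is $\log l+O(1)$. The factor therefore tends to 1, and a second induction gives

$$z_k^l\sim z_1\frac{(c_1l)^{k-1}}{(k-1)!}\prod_{i=2}^kA_{(i)} .$$

The ratio of this expression between the two channels is $(A_-/A_+)^{n_k}=e^{n_k\Delta}$. ∎

## V. Summary and Discussion

We determined the large-depth intervals between successively activated memory patterns, under (A1)–(A3) and for well-separated inputs. Without noise, the network forgets the input intervals, and the two-peak delay counts pattern switches. With sufficiently weak nonzero noise, one half of the following pattern is bound to the preceding pattern, and the other half recedes from it without bound.

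The mechanism is disinhibition. After a packet, spontaneous firing is suppressed more strongly in the inhibited sublattice than in the sublattice that fired. The Hebbian connections pass this difference to the next layer, while they cancel the common part of the suppression. The difference therefore decays more slowly and eventually dominates. From then on it accelerates a following packet of the same sign and delays one of the opposite sign.

We have not estimated $\sigma_0$ or $T_0$, so we do not claim that the theorems cover the numerical values used in [5]. For the example of §II with $\sigma^2=10\ \mathrm{mV}^2$, the leading-order formulas give $g\approx0.25$ and a bound interval of about 27 ms. This is only an extrapolation, but it suggests that the effect could be sought on the time scale of the simulations in [5].

Several questions remain open. We proved that the bound interval is independent of $T$ only to leading order. Beyond depth $l_*^3$ we control the interval within each channel, but not the relative drift of the channels. Finally, we took $N\to\infty$ before increasing the depth and kept the other overlaps at zero, so the lifetime of the bound state in a finite network is not addressed.
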